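# The Price of Determinism for Discrete Chebyshev Classifiers Is 1, 3/2 or 2

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete Chebyshev classifier minimizes the worst case error over all distributions with given marginals on the edges of a graph. It is required to be deterministic, which is known to cost at most a factor 2 relative to the best randomized rule. We ask how this cost depends on the graph, and determine it for every graph when the label is binary. It is 1 for forests of caterpillars, 3/2 for the remaining forests whose trees have at most three long branches, and 2 for all other graphs, including the triangle. On forests these factors are attained in polynomial time, so the known 2-approximation becomes an exact algorithm in the first case and a 3/2-approximation in the second. Under the Unique Games Conjecture the factors 3/2 and 2 are optimal on each individual graph. With binary features, determinism is free on every forest and the best tree can be learned in polynomial time. With ternary features the cost on trees already approaches 2.

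## 1. Introduction

Suppose that a classifier must be built from the tables $p(x_i,x_j,y)$, where $ij$ runs over the edges of a graph $G$. Eban, Mezuman and Globerson (2014) proposed choosing the deterministic rule with the smallest worst case error among distributions that match the tables. They called it the Discrete Chebyshev Classifier (DCC). They did not solve this zero-one problem, but showed that its hinge relaxation is tractable on trees and loses at most a factor 2. They also remarked that the best minimax strategy is stochastic, and later work has largely turned to randomized rules.

The graph is chosen by whoever collects the statistics. It is therefore natural to ask which graphs make randomization useful, and by how much. One might expect the answer to separate trees from graphs with cycles. In fact the boundaries run through the class of trees. Delete the leaves of a tree and count the leaves of what remains. If there are at most two, randomization never helps. If there are three, it can help by a factor 3/2 and no more. If there are four, which happens with nine features, it can help by the full factor 2.

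For the upper bounds, we show that on a forest the randomized problem is a fractional covering problem, and we round its solution to a decision list. The lower bounds must hold against arbitrary classifiers, not only decision lists. We show that choosing a classifier amounts to splitting a covering problem between the two labels, each of which covers its share fractionally. On suitable instances each share is a bipartite graph, where fractional covers are no cheaper than integral ones.

The same analysis settles, for binary features and labels, a question that Eban et al. regarded as seemingly hard: finding the best tree for their objective.

## 2. The Price of Determinism

Let $G$ be a graph on $\{1,\dots,n\}$ with at least one edge. Each feature $X_i$ has a finite alphabet, and $Y\in\{0,1\}$. A *cell* $c$ is an edge $ij$ together with a pair of values $(a,b)$. We write $\mathbf x\in c$ if $(x_i,x_j)=(a,b)$.

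The input $\mu$ gives a mass $\mu(c,y)$ for every cell and label. Let $\mathcal P_y$ be the set of nonnegative measures $p_y$ on feature vectors with $p_y(c)=\mu(c,y)$ for all $c$. The joint distributions that match $\mu$ form the set $\mathcal P(\mu)=\mathcal P_0\times\mathcal P_1$, which we assume is nonempty. All quantities below scale linearly with $\mu$, so we do not normalize it in constructions.

### 2.1. Three Minimax Problems

The worst case error of a deterministic classifier $g$, and its optimal value, are

$$\mathrm{WCE}(g,\mu)=\sum_{y}\max_{p_y\in\mathcal P_y}p_y\{\mathbf x:g(\mathbf x)\ne y\},\qquad \mathcal{DCC}(\mu)=\min_g\mathrm{WCE}(g,\mu).$$

Let $\mathcal{DCC}_r(\mu)$ be the corresponding optimum over randomized classifiers. Let $\mathcal{DCC}_h(\mu)$ be the optimum over real score functions $s(\mathbf x)$ under the hinge loss, which is $(1-s)_+$ for label 1 and $(1+s)_+$ for label 0. The next lemma collects known facts (Eban et al., 2014; Razaviyayn et al., 2015).

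**Lemma 2.1.** *We have*

$$\mathcal{DCC}_r(\mu)=\max_{p\in\mathcal P(\mu)}\sum_{\mathbf x}\min\{p_0(\mathbf x),p_1(\mathbf x)\}=\tfrac12\mathcal{DCC}_h(\mu),\tag{1}$$

*and hence $\mathcal{DCC}_r\le\mathcal{DCC}\le2\,\mathcal{DCC}_r$.*

*Proof.* In the randomized and hinge problems, exchange min and max by the minimax theorem and then minimize at each $\mathbf x$. The pointwise minima are $\min_y p_y(\mathbf x)$ and $2\min_y p_y(\mathbf x)$. The last claim follows because the hinge loss dominates the zero-one loss. □

The *price of determinism* $\rho(G)$ is the smallest constant such that $\mathcal{DCC}(\mu)\le\rho(G)\,\mathcal{DCC}_r(\mu)$ for all alphabets and all $\mu$ on $G$.

### 2.2. Main Results

The *core* of a tree is what remains when its leaves are deleted. A *tip* is a vertex of degree one in the core. For a forest, let $\ell(G)$ be the largest number of tips in a component. If $G$ has a cycle, let $\ell(G)=\infty$. The trees with $\ell\le2$ are the *caterpillars*: paths with any number of leaves attached.

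**Theorem 2.2.** *For every graph $G$,*

$$\rho(G)=\begin{cases}1&\text{if }\ell(G)\le2,\\ 3/2&\text{if }\ell(G)=3,\\ 2&\text{if }\ell(G)\ge4.\end{cases}$$

**Theorem 2.3.** *Fix $G$, and let the alphabets and rational marginals be the input.*

*(a) A deterministic classifier with $\mathrm{WCE}\le\rho(G)\,\mathcal{DCC}_r(\mu)$ can be found in polynomial time. For forests this holds even when $G$ is part of the input.*

*(b) Assume the Unique Games Conjecture. If $\rho(G)>1$, then for every $\epsilon>0$ it is NP-hard to approximate $\mathcal{DCC}(\mu)$ within $\rho(G)-\epsilon$.*

A recent preprint gives a proof of the Unique Games Conjecture (OpenAI, 2026), which removes the assumption in (b). No other result below uses it.

## 3. Rounding on Forests

Throughout this section $G$ is a forest.

### 3.1. A Covering Problem

Nonnegative edge tables on a forest that have equal total mass and agree on shared features are the marginals of some measure (Vorob'ev, 1962). Applying this to the tables $\mu(\cdot,y)-q(\cdot)$ gives the following *completion property*:

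> If a measure $q$ satisfies $q(c)\le\mu(c,y)$ for all $c$, then $q\le p_y$ for some $p_y\in\mathcal P_y$.

Give each cell the weight $w(c)=\min_y\mu(c,y)$. A *cover* is a set $C$ of cells such that every $\mathbf x$ lies in one of them. Its weight is $w(C)=\sum_{c\in C}w(c)$.

**Lemma 3.1.** *Every cover $C$ yields a decision list with $\mathrm{WCE}\le w(C)$. Moreover,*

$$\mathcal{DCC}_r(\mu)=\min\Big\{\sum_c w(c)z(c)\;:\;z\ge0,\ \ \sum_{c\ni\mathbf x}z(c)\ge1\ \ \forall\mathbf x\Big\}.\tag{2}$$

*Proof.* Test the cells of $C$ in any order. At the first one containing $\mathbf x$, output its heavier label. An error requires that some $c\in C$ occurs together with its lighter label, and this event has mass $w(c)$. A union bound gives the first claim.

Call a measure $q$ a packing if $q(c)\le w(c)$ for all $c$. For $p\in\mathcal P(\mu)$, the measure $\min\{p_0,p_1\}$ is a packing. Conversely, by the completion property, every packing lies below $\min\{p_0,p_1\}$ for some $p\in\mathcal P(\mu)$. By Eq. (1), $\mathcal{DCC}_r$ is therefore the largest mass of a packing. The dual of this linear program is Eq. (2). □

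Program (2) is solvable in polynomial time, since dynamic programming finds a violated constraint. It remains to round a solution $z$ to a cover.

### 3.2. Sweeps

For a subtree $S$, let $z_S(\mathbf x)$ be the sum of $z(c)$ over the cells on edges of $S$ that contain $\mathbf x$. Given a root $r$ of $S$, put

$$d(a)=\min\{z_S(\mathbf x):x_r=a\}.$$

A *sweep* of $(S,r)$ is a family $C(\theta)$, $\theta>0$, of sets of cells on $S$ with two properties:

- **(S1)** If $\theta\le d(x_r)$, then $\mathbf x$ lies in a cell of $C(\theta)$.
- **(S2)** For each cell $c$, the set $\{\theta:c\in C(\theta)\}$ has total length at most $z(c)$.

A single vertex has $d=0$, so the empty family is a sweep. Larger sweeps are built by two operations.

**Lemma 3.2.** *(a) If $(S,r)$ has a sweep and $S'$ is obtained by attaching a new vertex $u$ to $r$, then both $(S',r)$ and $(S',u)$ have sweeps.*

*(b) If $(S,r)$ and $(S',r)$ have sweeps and share only $r$, and $X_r$ is binary, then $(S\cup S',r)$ has a sweep.*

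*Proof.* (a) Let $r'\in\{r,u\}$ be the new root and $d'$ the new function. A cell $c$ of the edge $ru$ determines both $x_r$ and $x_{r'}$, and $d'(x_{r'})\le d(x_r)+z(c)$. Add $c$ to $C(\theta)$ for $d(x_r)<\theta\le d'(x_{r'})$. This interval has length at most $z(c)$, giving (S2). For (S1), the old sweep handles $\theta\le d(x_r)$ and the new cell handles the rest.

(b) Let the sweeps be $C,C'$, with functions $d,d'$. The function of the union is $d+d'$. Write $m=\min d$ and $\delta=\max d-m$, and define $m',\delta'$ likewise. We form the new sweep by concatenating pieces of the old ones.

Begin with $C$ on $(0,m]$, followed by $C'$ on $(0,m']$. This handles both values of $x_r$ for $\theta\le m+m'$.

If one value maximizes both $d$ and $d'$, then $d+d'$ equals $m+m'+\delta+\delta'$ there and $m+m'$ at the other value. Continue with $C$ on $(m,m+\delta]$, then $C'$ on $(m',m'+\delta']$, and then the empty set.

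Otherwise $d+d'$ equals $m+m'+\delta$ at the maximizer of $d$, and $m+m'+\delta'$ at the other value. At $\theta=m+m'+s$, use $C(m+s)\cup C'(m'+s)$.

In both cases (S1) holds. No piece of either sweep is used twice, so (S2) holds as well. □

### 3.3. Exact and 3/2-Approximate Classifiers

**Theorem 3.3.** *Let $G$ be a forest.*

*(a) Suppose that every feature with three or more non-leaf neighbors is binary. Then there is a cover of weight $\mathcal{DCC}_r(\mu)$, so $\mathcal{DCC}(\mu)=\mathcal{DCC}_r(\mu)$. This applies whenever $\ell(G)\le2$, and whenever all features are binary.*

*(b) If $\ell(G)=3$, there is a cover of weight at most $\frac32\mathcal{DCC}_r(\mu)$.*

*Both covers can be found in polynomial time.*

*Proof.* Let $z$ solve Eq. (2). For each component $T$, put $m_T=\min_{\mathbf x}z_T(\mathbf x)$. Then $\sum_T m_T\ge1$. Hence some component with $m_T>0$ contributes at most $m_T\,\mathcal{DCC}_r$ to the objective. Restrict $z$ to this $T$ and divide it by $m_T$. Now $z_T\ge1$ everywhere, and $\sum_c w(c)z(c)\le\mathcal{DCC}_r$.

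(a) Root $T$ at a tip, or at a center if $T$ is a star. Build a sweep for the subtree below each vertex $v$, working upward. Extend the sweep of each non-leaf child to $v$ by Lemma 3.2(a), merge the results by Lemma 3.2(b), and attach the leaf children by Lemma 3.2(a). A merge is needed only if $v$ has two non-leaf children. Such a $v$ is not the root and has three non-leaf neighbors, so it is binary.

At the root we have $d\ge1$, so $C(\theta)$ is a cover for every $\theta\in(0,1]$. By (S2), the average weight of these covers is at most $\mathcal{DCC}_r$. By Eq. (2), no cover is lighter than $\mathcal{DCC}_r$.

(b) If $T$ has at most two tips, the argument for (a) applies. Otherwise its core consists of three paths meeting at a vertex $r$. Split $T$ at $r$ into three subtrees, assigning any leaves at $r$ to the first. Each has a sweep $C_i$ rooted at $r$, built by Lemma 3.2(a) alone, and $d_1+d_2+d_3\ge1$.

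We use correlated thresholds, as in the theorem of Lovász (1975) on partite hypergraphs. For $U$ uniform on $(0,1)$, set

$$(\theta_1,\theta_2,\theta_3)=\begin{cases}\frac23\,(U,\ U+\frac12,\ 1-2U)&\text{if }U<\frac12,\\[2pt] \frac23\,(U,\ U-\frac12,\ 2-2U)&\text{if }U>\frac12.\end{cases}$$

The thresholds sum to 1, so every $\mathbf x$ has $\theta_i\le d_i(x_r)$ for some $i$. Thus $\bigcup_i C_i(\theta_i)$ is a cover. Each $\theta_i$ is uniform on $(0,\frac23)$, so a cell is selected with probability at most $\frac32z(c)$. The expected weight is at most $\frac32\mathcal{DCC}_r$.

Finally, the sweeps are step functions of $\theta$. Each cell adds at most two breakpoints and each merge adds a constant number. All the covers that occur can therefore be listed, and we output the lightest. □

On a caterpillar no linear program is needed. List the edges along the central path, exhausting the leaves of each vertex before moving on. Consecutive edges share one feature. Form a network with a layer of nodes for the values of each shared feature, a source and a sink at the two ends, and an arc of capacity $w(c)$ for each cell. Source–sink paths correspond to feature vectors, so one minimum cut gives an optimal classifier.

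## 4. Matching Lower Bounds

### 4.1. Splitting a Cover Between the Labels

Let $H=(V,F)$ be a hypergraph with nonempty hyperedges, no isolated vertices, and positive vertex weights $\omega_v$ of total $W$. Let $\tau(H)$ and $\tau^*(H)$ be the least weights of a vertex cover and of a fractional vertex cover.

Suppose that each vertex has a label, so that $V=V^0\sqcup V^1$. Define

$$\kappa(H)=\min\Big\{\sum_v\omega_v\alpha_v\;:\;\alpha\ge0,\ \ \max_{y}\sum_{v\in t\cap V^y}\alpha_v\ge1\ \ \forall t\in F\Big\}.$$

Here each hyperedge must be fractionally covered by one label alone. Clearly $\tau^*\le\kappa\le\tau\le W$.

Call $q\in\mathbb R_{\ge0}^F$ *$y$-feasible* if $\sum_{t\ni v}q_t\le\omega_v$ for all $v\in V^y$. We say that $\mu$ *encodes* $H$ if there are distinct feature vectors $\mathbf x^t$, $t\in F$, such that:

- **(E1)** For every other vector $\mathbf x$, there is a label $y$ with $p_y(\mathbf x)=0$ for all $p_y\in\mathcal P_y$.
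- **(E2)** For every $y$ and $p_y\in\mathcal P_y$, the vector $(p_y(\mathbf x^t))_{t\in F}$ is $y$-feasible.
- **(E3)** For every $y$ and every $y$-feasible $q\in[0,W]^F$, some $p_y\in\mathcal P_y$ has $p_y(\mathbf x^t)\ge q_t$ for all $t$.

**Lemma 4.1.** *If $\mu$ encodes $H$, then $\mathcal{DCC}_r(\mu)=\tau^*(H)$ and $\mathcal{DCC}(\mu)=\kappa(H)$.*

*Proof.* By (E1), only the points $\mathbf x^t$ contribute to Eq. (1). A vector that is feasible for both labels lies in $[0,W]^F$. So by (E2) and (E3), $\mathcal{DCC}_r$ is the largest total mass of such a vector. By linear programming duality this is $\tau^*$.

By (E1), a classifier can avoid all errors away from the points $\mathbf x^t$. It is then described by a partition $F=A_0\sqcup A_1$, where $A_y$ is the set on which it does not predict $y$. Its worst case error is $h_0(A_0)+h_1(A_1)$, where

$$h_y(A)=\max_{p_y\in\mathcal P_y}\sum_{t\in A}p_y(\mathbf x^t).$$

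If every $t\in A$ meets $V^y$, then (E2), (E3) and duality show that $h_y(A)$ is the least weight of a fractional cover of $A$ by $V^y$. Minimizing over partitions in which both parts are of this kind gives $\kappa$. If some $t\in A_y$ misses $V^y$, then (E3) gives $h_y(A_y)\ge W\ge\kappa$, so the other partitions are no better. □

A hypergraph is *$k$-partite* if $V=V_1\sqcup\dots\sqcup V_k$ and each hyperedge has exactly one vertex in each part. For $k\in\{3,4\}$, we always give label 0 to $V_1\cup V_2$ and label 1 to the remaining vertices.

**Lemma 4.2.** *If $H$ is 3-partite or 4-partite, then $\kappa(H)=\tau(H)$.*

*Proof.* Let $\alpha$ attain $\kappa$, and let $A_y$ be the set of hyperedges that it covers using $V^y$. The sets $t\cap V^y$, $t\in A_y$, are single vertices or the edges of a bipartite graph. In a weighted bipartite graph, the least weights of integral and fractional vertex covers are equal (Egerváry, 1931). So $A_y$ has an integral cover of weight at most $\sum_{v\in V^y}\omega_v\alpha_v$. The union of the two covers is a cover of $H$. □

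### 4.2. Encoding in a Tree

Take a tree $T_0$ of features with a relation on each edge, and let $F$ be the set of assignments that satisfy all the relations. Distinguish some features $m_1,\dots,m_k$ as *ports*. Let $V$ be a set of weighted, labeled pairs $(i,a)$, where $a$ is a value of $m_i$. Regard each $t\in F$ as the hyperedge $\{(i,a)\in V:t_{m_i}=a\}$. Assume that the resulting hypergraph $H$ has no empty hyperedges or isolated vertices.

Form a tree $T$ by attaching a new binary feature, called a *flag*, to each port.

**Lemma 4.3.** *There are marginals on $T$ that encode $H$.*

*Proof.* On the edges of $T_0$, for both labels, take the marginals of the measure that puts mass $W$ on each $t\in F$. Let $M(i,a)$ be the mass it gives to $m_i=a$.

Now consider the edge from $m_i$ to its flag under label $y$. If $v=(i,a)\in V^y$, put mass $\omega_v$ on the cell $(a,0)$ and mass $M(i,a)-\omega_v\ge0$ on $(a,1)$. Otherwise put all of $M(i,a)$ on $(a,0)$. These tables agree on shared features, so $\mathcal P(\mu)$ is nonempty.

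Let $\mathbf x^t$ be $t$ with all flags equal to 0. Any other vector violates a relation or has a flag equal to 1. Either way it lies in a cell of mass zero for some label, which gives (E1). The cells $(a,0)$ give (E2). If $q\in[0,W]^F$ is $y$-feasible, the measure with mass $q_t$ at $\mathbf x^t$ is at most $\mu(c,y)$ on every cell $c$. The completion property then gives (E3). □

For a $k$-partite $H$, let $T_0$ be a star whose center takes values in the hyperedges of $H$. Its $i$th leaf is a port, required to equal that hyperedge's vertex in $V_i$. Then $T$ is the *spider* $S_k$, with $k$ legs of length two. Thus every 3-partite hypergraph is encoded on $S_3$, and every 4-partite hypergraph on $S_4$.

### 4.3. Encoding in a Triangle

A triangle has only three tables, and the completion property fails on it. We use that failure to impose the constraints of four parts.

**Lemma 4.4.** *Every 4-partite hypergraph is encoded by marginals on the triangle.*

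*Proof.* Give all three features the alphabet $F\sqcup V$. We write feature vectors as words of length three, and cells as words with one wildcard $*$. Let $\mathbf x^t=ttt$.

Fix a label $y$. For a hyperedge $t$, let $v$ and $u$ denote its vertices in the first and second of the two parts labeled $y$. Put

$$B_t=\{tvt,\ vtt,\ utv,\ tuv,\ ttu\},\qquad B'_t=\{ttt,\ tvv,\ vtv,\ vvt,\ tuu,\ utu,\ uuv\}.$$

The seven-point sets $B_t\cup\{vvv,uuu\}$ and $B'_t$ have the same pairwise marginals. On coordinates $(1,2)$, both project onto $\{tt,tv,vt,tu,ut,vv,uu\}$. On $(1,3)$ and on $(2,3)$, both project onto $\{tt,tv,vt,tu,uv,vv,uu\}$.

Let $\bar p_y$ put mass $W$ on each point of each $B_t$, and mass $\omega_s$ on $sss$ for each $s\in V^y$. Define $\mu(\cdot,y)$ to be its marginals.

*(E1).* A word containing a vertex of one label is impossible under the other label. A word containing two different hyperedges is impossible under both.

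*(E3).* Start from $\bar p_y$. For each $t$, remove mass $q_t$ from every point of $B_t\cup\{vvv,uuu\}$ and add it to every point of $B'_t$. The marginals are unchanged. The result is nonnegative because $q_t\le W$ and $q$ is $y$-feasible, and it has mass $q_t$ at $ttt$.

*(E2).* Let $p\in\mathcal P_y$. The words of positive $\bar p_y$-mass that begin with $t$ are $tvt$, $tuv$ and $ttu$. Hence a word of positive $p$-mass that begins with $t$ uses only the letters $t,v,u$. Also, the cell $*vu$ has mass zero, so $p(tvu)=0$.

The cells $tv*$ and $t{*}u$ have mass $W$, and therefore

$$p(tvt)+p(tvv)=W,\qquad p(ttu)+p(tuu)=W.$$

The cells $t{*}t$ and $tt*$ also have mass $W$, so

$$p(tvt)+p(ttt)\le W,\qquad p(ttu)+p(ttt)\le W.$$

It follows that $p(ttt)\le p(tvv)$ and $p(ttt)\le p(tuu)$. For each $s\in V^y$ the cell $*ss$ has mass $\omega_s$, and hence

$$\sum_{t\ni s}p(ttt)\le\sum_{t\ni s}p(tss)\le\omega_s.\qquad\square$$

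### 4.4. Proof of the Main Results

Say that $G$ *contains* $G_0$ if there are disjoint nonempty connected vertex sets $U_i$ in $G$, one for each vertex $i$ of $G_0$, such that $U_i$ and $U_j$ are adjacent exactly when $ij$ is an edge of $G_0$.

**Lemma 4.5.** *If $G$ contains a connected graph $G_0$, then every instance on $G_0$ yields an instance on $G$ with the same values of $\mathcal{DCC}$ and $\mathcal{DCC}_r$.*

*Proof.* Copy feature $i$ to all of $U_i$, and make the remaining features of $G$ constant. Every resulting table on $G$ is determined by the tables on $G_0$. Conversely, the tables on $G$ force the features in each $U_i$ to agree, and they include a copy of every table on $G_0$. Copying is therefore a bijection between the two sets of matching distributions. □

*Proof of Theorems 2.2 and 2.3.* Lemma 2.1 and Theorem 3.3 give the upper bounds on $\rho$. Theorem 3.3 also gives the algorithms for $\ell\le3$. In the remaining case we use the hinge minimizer. For fixed $G$ it solves a linear program of polynomial size, and on forests it is computed efficiently by the method of Eban et al. (2014).

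Suppose that a tree has at least $k\ge3$ tips. Take $k$ tips, one leaf adjacent to each, and the rest of the core as a single connected set. This shows that the tree contains $S_k$. A graph with a cycle contains the triangle, by cutting the cycle into three arcs.

Put $k=3$ if $\ell(G)=3$, and $k=4$ if $\ell(G)\ge4$. Lemmas 4.1–4.5 turn any weighted $k$-partite hypergraph $H$, in polynomial time, into marginals on $G$ with

$$\mathcal{DCC}(\mu)=\tau(H),\qquad\mathcal{DCC}_r(\mu)=\tau^*(H).$$

We now use two published results, both valid for every $k\ge3$. The supremum of $\tau/\tau^*$ over $k$-partite hypergraphs is $k/2$ (Aharoni, Holzman and Krivelevich, 1996), so $\rho(G)\ge k/2$. Under the Unique Games Conjecture, it is NP-hard to approximate $\tau$ within $k/2-\epsilon$ on $k$-partite hypergraphs with a given partition (Guruswami, Sachdeva and Saket, 2015). This gives Theorem 2.3(b). □

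## 5. Restricting the Alphabets

The constructions above use large alphabets, while Theorem 3.3(a) shows that determinism is free on forests of binary features. One more value per feature is enough to restore the full price.

**Theorem 5.1.** *For every $N\ge2$, there are marginals on a tree of $3N$ features, each with at most three values, such that $\mathcal{DCC}(\mu)\ge(2-2/N)\,\mathcal{DCC}_r(\mu)>0$.*

*Proof.* We apply Lemma 4.3. Take a path $s_1,\dots,s_N$ with values in $\{L,M,R\}$. Allow only the consecutive pairs $LL$, $LM$, $MR$ and $RR$, and require $s_1\ne R$ and $s_N\ne L$. Then exactly one $s_i$ equals $M$.

Attach to each $s_i$ a port $m_i\in\{0,1,\bot\}$, with $m_i=\bot$ exactly when $s_i=M$. The vertices of $H$ are the pairs $(i,y)$ with $y\in\{0,1\}$, each with label $y$ and weight 1. A hyperedge skips one index and chooses a label at every other index. Assigning $1/(N-1)$ to every vertex shows that $0<\tau^*\le2N/(N-1)$. By Lemma 4.1, it suffices to show $\kappa\ge4$.

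Let $a_i$ and $b_i$ be the values of a feasible solution at $(i,0)$ and $(i,1)$. Put $A=\sum_i a_i$, $B=\sum_i b_i$ and $S=A+B$. Divide $[0,S]$ into intervals of lengths $a_i+b_i$, in increasing order of $a_i/(a_i+b_i)$, placing intervals of length zero anywhere. Spread $a_i$ and $b_i$ uniformly over the $i$th interval.

The density of $a$ is nondecreasing with mean $A/S$, so its mass on $[0,B]$ is at most $AB/S$. The density of $b$ is nonincreasing with mean $B/S$, so its mass on $[B,S]$ is also at most $AB/S$.

Consider the hyperedge that skips an index whose interval contains the point $B$, chooses label 0 before it, and chooses label 1 after it. Both label sums on this hyperedge are at most $AB/S\le S/4$. Feasibility forces $S\ge4$. □

## 6. Learning the Tree

Suppose that the tables of all pairs are available, and we want the spanning tree $T$ whose tables $\mu_T$ give the best guarantee. Eban et al. (2014) select the tree greedily. For binary features it can be selected optimally.

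**Theorem 6.1.** *If all features are binary, a spanning tree minimizing $\mathcal{DCC}(\mu_T)$ can be found with $O(n^2)$ minimum weight perfect matching computations. The same tree minimizes $\mathcal{DCC}_r$ and $\mathcal{DCC}_h$.*

*Proof.* By Lemmas 2.1 and 3.1 and Theorem 3.3(a), the quantities $\mathcal{DCC}$, $\mathcal{DCC}_r$ and $\frac12\mathcal{DCC}_h$ all equal the least weight of a cover on $T$.

A *chain* is a set of cells of one of two kinds. The first kind consists of all four cells of one edge. The second is given by a simple path $i_0,\dots,i_k$ with $k\ge2$ and bits $\beta_1,\dots,\beta_{k-1}$, and consists of:

- the two cells of $i_0i_1$ with $x_{i_1}=\beta_1$;
- the cell $\{x_{i_r}=1-\beta_r,\ x_{i_{r+1}}=\beta_{r+1}\}$ for each $1\le r\le k-2$;
- the two cells of $i_{k-1}i_k$ with $x_{i_{k-1}}=1-\beta_{k-1}$.

Every chain is a cover. Indeed, a vector that avoids the first two groups has $x_{i_r}=1-\beta_r$ for all $1\le r<k$, so it lies in the third.

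We claim that every cover $C$ on a tree contains a chain. Root the tree. Call a value $a$ *blocked* at $i$ if every $\mathbf x$ with $x_i=a$ lies in a cell of $C$ in the subtree below $i$. This happens exactly when there is a child $j$ such that, for each $b$, either the cell $\{x_i=a,x_j=b\}$ is in $C$ or $b$ is blocked at $j$.

Both values are blocked at the root. Let $i$ be a lowest vertex with this property, so that each proper descendant has at most one blocked value. Start from a value $a$ at $i$ and move to a child $j$ that witnesses its being blocked. If $j$ has no blocked value, then $C$ contains both cells $(a,0)$ and $(a,1)$ of $ij$, and we stop. If $b$ is blocked at $j$, then $C$ contains $(a,1-b)$, and we continue from the value $b$ at $j$.

If the descents for $a=0$ and $a=1$ begin at different children, together they form a chain. Suppose that they begin at the same child $j$. If $j$ has no blocked value, then $C$ contains all four cells of $ij$. Otherwise $C$ contains both cells of $ij$ with $x_j=1-b$, and these form a chain with the descent from $j$. This proves the claim.

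Every simple path extends to a spanning tree, so it remains to find the lightest chain in the complete graph. Single edges can be enumerated. For each pair of endpoints $s,t$, form a graph with nodes $s$, $t$, and $(i,0),(i,1)$ for all $i\ne s,t$. It has the following edges:

- a *twin* edge of weight zero between $(i,0)$ and $(i,1)$;
- an edge between $(i,a)$ and $(j,b)$ for $i\ne j$, with the weight of the corresponding cell;
- an edge between $s$ and $(i,a)$, with the total weight of the two cells of $si$ that have $x_i=a$, and likewise for $t$.

Chains of the second kind with endpoints $s,t$ are exactly the $s$–$t$ paths that alternate between non-twin and twin edges. The non-twin edges of such a path, together with the twin edges off the path, form a perfect matching of the same weight. Conversely, the union of a perfect matching with all twin edges contains such a path, of no larger weight. A minimum weight perfect matching (Edmonds, 1965) thus gives the lightest chain with these endpoints. □

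## 7. Related Work

The problem and the factor 2 are due to Eban et al. (2014). Razaviyayn et al. (2015) give a randomized rule within a factor 2 of the randomized optimum, and a deterministic version within a factor 4. Farnia and Tse (2016) and Mazuelas et al. (2020) optimize the worst case zero-one loss over randomized rules under moment constraints. We know of no earlier result that determines the deterministic to randomized ratio as a function of the graph, or that improves the factor 2 for overlapping tables.

The closest exact result is by de Oliveira, Ishii and Lin (2021). With two states, two actions and separate information sources of unknown correlation, they show that it is optimal to follow the best single source. In our terms, this gives $\rho=1$ when $G$ is a matching. Theorem 2.2 shows how far determinism remains free once the sources overlap.

Finding a lightest cover is known in database theory as the resilience problem. The minimum cut construction for linear queries is due to Meliou et al. (2010), and dichotomies were proved by Freire et al. (2015) and Makhija and Gatterbauer (2023). Our caterpillar algorithm is that construction combined with Lemma 3.1. Hardness for covers does not by itself apply to arbitrary classifiers, and Lemmas 4.1 and 4.2 supply this step.

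The constants 3/2 and 2 enter through the theory of $k$-partite vertex cover (Lovász, 1975; Aharoni et al., 1996; Guruswami et al., 2015). Lemma 4.4 is in the spirit of the universality theorem of De Loera and Onn (2006) for three-way tables. The passage from paths through complementary literals to matchings, used in Section 6, is classical (see Goldberg and Karzanov, 1996).

## 8. Discussion

The value of randomization for Chebyshev classifiers is governed by the branching of the graph. Caterpillars are exactly the trees on which the deterministic optimum always equals the randomized one, and on them a minimum cut replaces the hinge relaxation. A fourth tip or a single cycle makes the factor 2 tight. The lower bounds use structured tables with many zero entries, and we make no claim about the gap on typical data.

The restriction to two labels is essential for exactness. With $K\ge3$ labels, take a path on three features whose middle feature is constant. Under label $y$, let the first feature put mass 1 on each of the $K-1$ pairs of labels containing $y$. Let the last feature put mass $K-2$ on $y$ and mass 1 on a blank symbol. Tossing a coin between the members of the pair when the blank appears has error $K/2$. Under a deterministic rule, at most one label is predicted on all of its pairs when the blank appears, so the worst case error is at least $K-1$. The price on this path is therefore at least $2-2/K$. We leave open its exact value for each graph and each $K\ge3$, as well as the classification for marginals of higher order.
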